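# Unbounded Gains in Adversarial Robustness via Transductive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A transductive defense sees the whole perturbed test batch before it predicts. Whether this can give robustness that more training data would not has remained unclear (Chen et al., 2021; Montasser et al., 2022). We show that it can, and we determine when and by how much. We construct a class that is robustly learnable by transduction under $\ell_\infty$ perturbations and the top-2 loss, while every inductive learner stays at chance level with any number of examples. In dimension $d$, with discrete inputs, a batch of $m$ perturbed unlabeled points can be worth $\Omega(md)$ labeled examples. A soft version of the greedy model space attack shows that it is never worth more than $O(md)$. Finally, we prove that transductive and inductive robust learnability coincide for a finite loss if and only if the loss has a Helly property.

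## 1 Introduction

In the *inductive* threat model for adversarial robustness, the defender commits to a model and the attacker then perturbs its inputs. A *transductive* defense reverses this order: it receives a batch of perturbed inputs and only then chooses its predictions [7, 8]. Chen et al. [1] formalized this game and asked whether it ever allows a strictly better defense. Montasser, Hanneke and Srebro [3] observed that the usual reduction from transduction to induction fails under attack, and they left open whether transduction is inherently easier.

The evidence so far has been discouraging. Practical defenses lose most of their advantage under adaptive attacks [1, 2, 6]. The transductive bound for VC classes in [3] was exponentially better than the inductive bound of its time, but inductive learners have since caught up [4, 5]. The separation stated in [1] uses a single test point, and with a single test point the two threat models are the same (Section 3.2).

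Our main result is an infinite separation (Theorem 2). For every $K\ge3$ we give a class of $K$-label classifiers with $\ell_\infty$ perturbations, scored by top-2 error. A polynomial-time defense with $m$ training examples and $m$ test points has error $O(\log^2 m/m)$ on every robustly realizable distribution. No inductive learner beats random guessing in the worst case, whatever its sample size. In the construction, any two examples check each other, so the attacker must give up the label of one of them. Against a training example it gives up a label that the defender already has. Between two test points it has no such option.

We also find the size of the gain in finite dimension. The *principle of attacking model space* was proposed in [1] as a heuristic. We show that a soft version of that attack converts any defense with batch size $m$ into an inductive learner with $O(m\log M)$ extra examples, where $M$ bounds the number of perturbations of an input (Theorem 1). For $d$ discrete pixels this is $O(md)$, and Theorem 3 shows that $\Omega(md)$ can be necessary. A clean unlabeled example is never worth more than one labeled example, but an attacked one can be worth $\Theta(d)$ of them.

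Last, we identify exactly the finite losses for which an infinite separation exists (Theorem 4), and we show that no batch size can replace all larger ones (Theorem 5). The losses that separate include top-$k$ error for $2\le k<K$. They do not include the 0-1 loss, for which the gain is at most a factor of two. Our distributions are designed for the proofs, and we make no claim about natural data.

## 2 Preliminaries

**Notations.** The input space $\mathcal X$ is countable unless stated otherwise, and the labels are $[K]=\{1,\dots,K\}$. Each input $x$ has a nonempty set $N(x)\subseteq\mathcal X$ of perturbations. For a labeled batch $V=((x_i,y_i))_{i=1}^m$ we put $N(V)=\prod_iN(x_i)$.

**Losses.** A loss is a function $\ell:\mathcal A\times[K]\to[0,1]$, where $\mathcal A$ is a finite set of predictions. We assume that $\ell$ is not identically zero and that every label has a prediction of zero loss. We extend $\ell$ linearly to distributions over $\mathcal A$. For the *top-$k$ loss*, a prediction is a list of $k$ labels, and the loss is 1 if the list misses the label and 0 otherwise. The case $k=1$ is the 0-1 loss. Random guessing has top-$k$ loss $1-k/K$.

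**Inductive robustness.** A model $F$ maps inputs to distributions over $\mathcal A$. Its robust loss on a distribution $P$ is
$$L(F,P)=\mathbb E_{(x,y)\sim P}\sup_{z\in N(x)}\ell(F(z),y).$$
So the prediction is drawn after the attack, with private randomness. An inductive learner $\mathcal T$, possibly randomized, maps a training set $D\sim P^n$ to an arbitrary model. Its risk is $R_n(\mathcal T,P)=\mathbb E\,L(\mathcal T(D),P)$. A distribution is *robustly realizable* by a class $\mathcal H$ if some $h\in\mathcal H$ has zero robust 0-1 loss on it.

## 3 Modeling the Value of a Test Batch

### 3.1 The threat model

We use the game of [1], written as a risk in the manner of [3].

> **Definition 1 (Transductive risk).** A defense $\Gamma$ receives a training set $D$ and an unlabeled batch $U\in\mathcal X^m$. For each place $i\in[m]$ it returns a distribution $\Gamma_i(D,U)$ over $\mathcal A$. Its risk is
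> $$R_{n,m}(\Gamma,P)=\mathbb E_{D\sim P^n,\,V\sim P^m}\ \sup_{U\in N(V)}\ \frac1m\sum_{i=1}^m\ell(\Gamma_i(D,U),y_i).$$

The attacker knows $\Gamma$, $P$, $D$ and $V$, and has unlimited computation. A family of distributions is *transductively learnable* if, for every $\delta>0$, some $n$, $m$ and $\Gamma$ give risk at most $\delta$ on all its members. *Inductive learnability* is defined in the same way, and it implies transductive learnability.

**Example 1 (Stateful defenses).** A defense such as runtime masking and cleansing [8] answers each input before it sees the next. Let the attacker maximize the loss at each step, up to an arbitrarily small slack. The model used at step $i$ is then a function of $D$ and the first $i-1$ clean labeled test examples. Choosing $i$ at random gives an inductive learner with $n+m-1$ examples and, up to the slack, no larger risk. Our inductive lower bounds therefore also apply to stateful defenses.

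### 3.2 Chen et al.'s separation and the size of the batch

Chen et al. [1] state a separation in the Gaussian model of [10] with $m=1$. As noted in [3], for $m=1$ the model $z\mapsto\Gamma_1(D,z)$ has inductive risk exactly $R_{n,1}(\Gamma,P)$. The two halves of that statement therefore cannot both hold. Its proof applies Hoeffding's inequality on a held-out part of $D$ to classifiers built from the perturbed test point, although the attacker chooses that point after seeing $D$. A separation has to use at least two test points.

### 3.3 Scope

A batch can also help simply because it is more data. To exclude this effect, we compare a defense with inductive learners that have far more than $n+m$ labeled examples and unlimited computation. Perturbations preserve labels, and our defenses never reject an input.

## 4 Model Space Attacks as Learning Algorithms

The attack GMSA-AVG of [1] repeatedly perturbs a test set so as to maximize the average loss of all models that the defense has produced so far. We replace the maximum by a soft maximum, and we use a fresh batch in every round.

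> **Algorithm 1: Soft Model Space Attack**
>
> **Require:** a defense $\Gamma$, a training set $D$, a number of rounds $T$, and a rate $\eta$.
>
> For $t=1,\dots,T$:
> 1. Define the attack $A_t(z\mid x,y)\propto\exp\big(\eta\sum_{s<t}\ell(F_s(z),y)\big)$ for $z\in N(x)$.
> 2. Draw $m-1$ fresh labeled examples and perturb them independently by $A_t$. Call the perturbed inputs $U_t$.
> 3. Let $F_t(z)=\frac1m\sum_{i=1}^m\Gamma_i(D,U_t^{i,z})$, where $U_t^{i,z}$ is $U_t$ with $z$ inserted at place $i$.
>
> **Return** the attacks $A_1,\dots,A_T$ and the model $\bar F=\frac1T\sum_tF_t$.

Either one of these attacks breaks the defense, or the static model $\bar F$ is itself robust.

**Theorem 1.** *Suppose $|N(x)|\le M$ for all $x$, where $M\ge2$, and let $\eta=\sqrt{8\ln M/T}$. Let $\rho_t$ be the expected loss of $\Gamma$ when each test point is perturbed independently by $A_t$. Algorithm 1 uses $n+(m-1)T$ labeled examples, and the following hold for every $P$.*

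*(1) For every loss,*
$$\mathbb E\,L(\bar F,P)-\sqrt{\frac{\ln M}{2T}}\ \le\ \frac1T\sum_t\rho_t\ \le\ R_{n,m}(\Gamma,P).$$

*(2) For the top-$k$ loss and $T\ge2(k+1)^2\ln M$, the deterministic model that lists the $k$ labels most likely to be listed by $\bar F$ has risk at most $2(k+1)R_{n,m}(\Gamma,P)$.*

The proof is in Appendix B. The next section shows that the factor $\log M$ is unavoidable for every inductive learner.

## 5 The Power of Transductive Learning

### 5.1 Transductive vs. inductive: an infinite separation

Let $\mathcal X$ be the set of finitely supported integer sequences, and let $N(x)=\{z\in\mathcal X:\|z-x\|_\infty\le1\}$.

**Theorem 2 (Main result).** *For every $K\ge3$ there is a class $\mathcal H$ of classifiers $\mathcal X\to[K]$ with the following properties.*

*(1) For all $n$, $k<K$ and $\delta>0$, every inductive learner with $n$ examples has top-$k$ risk at least $1-k/K-\delta$ on some robustly realizable distribution.*

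*(2) A deterministic polynomial-time defense with $n=m$ has top-2 risk at most*
$$\frac{\log_2(Km)\,\log_2(8m)}{m}$$
*on every robustly realizable distribution.*

*(3) For all $n,m\ge1$, some defense has top-2 risk at most $\mathrm{OPT}(P)+Km^{-1/3}+4mn^{-1/4}$ on every distribution $P$. Here $\mathrm{OPT}(P)$ is the infimum of the robust 0-1 loss over $\mathcal H$.*

The proof is in Appendix C. The attacker can make any one test point consistent with all $K$ labels. For a whole batch, however, the pairwise checks leave at most $Km$ consistent labelings, and these are arranged like a tree. Listing the two most frequent labels at each point then misses the truth only logarithmically often.

### 5.2 How many examples is a test point worth?

**Theorem 3.** *Fix $K\ge3$ and $\delta\in(0,1)$. There are constants $m_0,d_0,c>0$ such that, for all $m\ge m_0$ and $d\ge d_0$, some family of distributions on $\mathbb Z^d\times[K]$ has the following properties under $\ell_\infty$ perturbations of radius 1.*

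*(1) Every inductive learner with at most $c\,md$ examples has top-2 risk at least $1-2/K-\delta$ on some member.*

*(2) A defense with batch size $m$ and no training data has top-2 risk at most $\delta$ on every member.*

*For $K=3$ and every $p\in[1,\infty)$, the same holds on $\mathbb R^d$ for $\ell_p$ balls of a suitable radius.*

The proof is in Appendix D. In the $\ell_\infty$ case $M=3^d$, so Theorem 1 matches any defense up to an additive $\delta$ with $O(md/\delta^2)$ extra examples. At a fixed small accuracy, the largest possible value of a batch is therefore $\Theta(md)$ labeled examples.

### 5.3 Which losses allow a separation?

Call a set of labels *compatible* if one prediction has zero loss on all of them. A loss has the *Helly property* if every pairwise compatible set is compatible.

The 0-1 loss has this property. The top-$k$ loss with $2\le k<K$ does not. Neither does prediction with several acceptable answers, as the answer sets $\{1,2\},\{2,3\},\{1,3\}$ show.

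**Theorem 4.** *Let $\ell$ be a loss, and let $\lambda$ be its smallest positive value.*

*(1) If $\ell$ has the Helly property, then for every input space, perturbation map and defense $\Gamma$, there is an inductive learner $\mathcal T$ with $R_{n+m-1}(\mathcal T,P)\le\frac2\lambda R_{n,m}(\Gamma,P)$ for all $P$.*

*(2) Otherwise, some family is transductively but not inductively learnable under $\ell_\infty$ perturbations.*

*Thus the two notions of learnability coincide if and only if $\ell$ has the Helly property.*

The proof is in Appendix E. For the 0-1 loss, the factor 2 cannot be improved as $K\to\infty$. Indeed, choosing at random from the lists in Theorem 2 gives risk at most $\frac12+o(1)$, against $1-1/K$ for induction.

### 5.4 No batch size is enough

Induction is the case of batch size one. The same kind of gap appears above every batch size.

**Theorem 5.** *Let $K\ge3$, $t\ge1$ and $\delta\in(0,1)$, and let $m$ satisfy $t\log_2(Km)\le\delta m/2$. For every $n$ there is a family on some $\mathbb Z^d\times[K]$, with $\ell_\infty$ perturbations of radius 1, such that:*

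*(1) Every defense with $n$ training examples and batch size at most $t$ has top-2 risk at least $1-2/K-\delta$ on some member.*

*(2) A defense with batch size $m$ and no training data has top-2 risk at most $\delta$ on every member.*

The proof is in Appendix F. It remains open whether gaps of this size occur for natural data models.

## References

[1] J. Chen, Y. Guo, X. Wu, T. Li, Q. Lao, Y. Liang, S. Jha. Towards adversarial robustness via transductive learning. arXiv:2106.08387, 2021.

[2] J. Chen, X. Wu, Y. Guo, Y. Liang, S. Jha. Towards evaluating the robustness of neural networks learned by transduction. ICLR, 2022.

[3] O. Montasser, S. Hanneke, N. Srebro. Transductive robust learning guarantees. AISTATS, 2022.

[4] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

[5] S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

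[6] F. Croce, S. Gowal, T. Brunner, E. Shelhamer, M. Hein, T. Cemgil. Evaluating the adversarial robustness of adaptive test-time defenses. ICML, 2022.

[7] S. Goldwasser, A. T. Kalai, Y. T. Kalai, O. Montasser. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. NeurIPS, 2020.

[8] Y.-H. Wu, C.-H. Yuan, S.-H. Wu. Adversarial robustness via runtime masking and cleansing. ICML, 2020.

[9] N. Palumbo, Y. Guo, X. Wu, J. Chen, Y. Liang, S. Jha. Two heads are actually better than one: Towards better adversarial robustness via transduction and rejection. ICML, 2024.

[10] L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar, A. Mądry. Adversarially robust generalization requires more data. NeurIPS, 2018.

[11] Y. Carmon, A. Raghunathan, L. Schmidt, P. Liang, J. Duchi. Unlabeled data improves adversarial robustness. NeurIPS, 2019.

[12] I. Attias, S. Hanneke, Y. Mansour. A characterization of semi-supervised adversarially robust PAC learnability. NeurIPS, 2022.

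[13] U. Feige, Y. Mansour, R. Schapire. Learning and inference in the presence of corrupted inputs. COLT, 2015.

[14] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[15] A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. COLT, 2014.

[16] N. Brukhim, D. Carmon, I. Dinur, S. Moran, A. Yehudayoff. A characterization of multiclass learnability. FOCS, 2022.

[17] O. Montasser, S. Hanneke, N. Srebro. Adversarially robust learning: A generic minimax optimal learner and characterization. NeurIPS, 2022.

[18] M. Charikar, C. Pabbaraju. A characterization of list learnability. STOC, 2023.

[19] T. Rabin, M. Ben-Or. Verifiable secret sharing and multiparty protocols with honest majority. STOC, 1989.

[20] M. Cooper, D. Cohen, P. Jeavons. Characterising tractable constraints. *Artificial Intelligence*, 1994.

[21] P. Buneman. The recovery of trees from measures of dissimilarity. In *Mathematics in the Archaeological and Historical Sciences*, 1971.

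[22] D. Sleator, R. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 1983.

---

# Supplementary Material

Appendix A discusses earlier work. Appendices B to F prove Theorems 1 to 5 in order.

## A Related Work

***Transductive robustness.*** The threat model, the separation question and the model space attack come from [1, 2]. The guarantees of [3] are upper bounds for binary VC classes. They compete with classifiers that are robust at twice the radius, and they come with no inductive lower bound. Goldwasser et al. [7] combine transduction with rejection to handle arbitrary test inputs, whose labels change with the input. Palumbo et al. [9] use rejection against bounded perturbations. We know of no earlier problem that is learnable under Definition 1 but not inductively.

***Inductive and semi-supervised robustness.*** Binary inductive learnability is characterized by the global one-inclusion graph [17]. The conflicts in Appendix E generalize its edges. Optimal rates for VC classes are given in [4, 5]. Clean unlabeled data can greatly reduce the number of labels needed [11, 12], but not the total number of examples. Running multiplicative weights over the perturbations of each example, as Algorithm 1 does, is an idea of Feige, Mansour and Schapire [13].

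***Ingredients of the construction.*** Our codewords form a pseudo-cube in the sense of [15, 16], and the inductive lower bound is the usual argument for such objects. Brukhim et al. [16] used pseudo-cubes without short cycles to separate two multiclass dimensions. List learning without an attacker is characterized in [18].

Pairwise checks between shares are familiar from secret sharing [19]. Our lines come from the standard mod-2 cover of a complete bipartite graph, and the embedding is a truncated Fréchet embedding. The decoder's constraints belong to the "0/1/all" class of [20]. Their tree structure is that of compatible splits [21], and the doubling argument is the one behind heavy-path decompositions [22].

## B Proof of Theorem 1

We use the following bound [14, Theorem 2.2]. With at most $M$ experts and $\eta=\sqrt{8\ln M/T}$, exponential weights has regret at most $\sqrt{(T/2)\ln M}$ on every sequence of $T$ payoff vectors with entries in $[0,1]$.

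Apply this to each $(x,y)$, with experts $z\in N(x)$ and payoffs $\ell(F_t(z),y)$. On every run of the algorithm,
$$\max_{z\in N(x)}\ell(\bar F(z),y)\le G(x,y)+\sqrt{\frac{\ln M}{2T}},\qquad G(x,y):=\frac1T\sum_t\mathbb E_{z\sim A_t(\cdot\mid x,y)}\ell(F_t(z),y).\tag{1}$$

Condition on $D$ and the rounds before $t$, which fixes $A_t$. Draw an independent $(x,y)\sim P$ and then $z\sim A_t(\cdot\mid x,y)$. For each $i$, the batch $U_t^{i,z}$ with its labels is distributed as an i.i.d. batch perturbed pointwise by $A_t$. Averaging over $i$ gives $\mathbb E\,\ell(F_t(z),y)=\rho_t$. The attack stays in $N(V)$, so $\rho_t\le R_{n,m}(\Gamma,P)$. Taking expectations in (1) proves part (1).

For part (2), the probabilities with which $\bar F(z)$ lists the labels sum to $k$. If $y$ is not among the $k$ largest, its probability is at most $k/(k+1)$, so $\ell(\bar F(z),y)\ge1/(k+1)$. By (1) and the choice of $T$, a robust error on $(x,y)$ forces $G(x,y)\ge\frac1{2(k+1)}$. Since $\mathbb E\,G\le R_{n,m}(\Gamma,P)$, Markov's inequality finishes the proof. ∎

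## C Proof of Theorem 2

### C.1 The construction

**Shares and lines.** Matrices are over $\mathbb F_2$, and $e_1,\dots,e_K$ are the unit vectors. A *share* is a pair $(y,u)\in[K]\times\mathbb F_2^{K\times K}$. There are $\kappa=K2^{K^2}$ shares. For $b\in[K]$ and $w\in\mathbb F_2^{K\times K}$, define the *line*
$$\Lambda(b,w)=\{(y,\ w+e_ye_b^\top):y\in[K]\}.$$
Two distinct shares are *collinear* if some line contains both.

**Claim 1.** *Two distinct shares lie on at most one line. There are $\kappa$ lines, and each share lies on exactly $K$ of them. Every nonempty set of pairwise collinear shares is contained in a line.*

*Proof.* Distinct shares $(y,u),(y',u')$ on $\Lambda(b,w)$ satisfy $y\ne y'$ and $u+u'=(e_y+e_{y'})e_b^\top$. This determines $b$, and then $w$. In particular, different pairs $(b,w)$ give different lines. A share lies on exactly one line for each $b$.

Suppose a third share $(y'',u'')$ is collinear with both. The three labels are distinct, and for some $b',b''$,
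$$u+u''=(e_y+e_{y''})e_{b'}^\top,\qquad u'+u''=(e_{y'}+e_{y''})e_{b''}^\top.$$
Add the three equations and read row $y$. This gives $b'=b$, so the third share is on $\Lambda(b,w)$. ∎

**Codewords.** Fix a length $q\ge2$. A *record* at position $i\in[q]$ is a tuple $c_i=(y_i,(u_{ij})_{j\ne i})$ consisting of a label and $q-1$ matrices. Its *share toward $j$* is $(y_i,u_{ij})$. A *codeword* is a sequence of records $C=(c_1,\dots,c_q)$ with
$$u_{ij}+u_{ji}^\top=e_{y_i}e_{y_j}^\top\qquad\text{for all }i\ne j.\tag{2}$$
The equation for $(j,i)$ is the transpose of the equation for $(i,j)$, so codewords exist.

Fix the records of a codeword outside position $i$. By (2), there is exactly one completion for each label $y$, namely $u_{ij}=u_{ji}^\top+e_ye_{y_j}^\top$. We call these $K$ codewords the *relabelings at $i$*. Their shares from $i$ toward $j$ form the line $\Lambda(y_j,u_{ji}^\top)$.

**Embedding in $\ell_\infty$.** For a vertex $v$ of a finite graph, define a vector $\phi(v)$ indexed by the vertices. It equals 0 at $v$, 2 at the neighbors of $v$, and 3 elsewhere.

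**Claim 2.** *A nonempty vertex set $Q$ is a clique if and only if some integer vector $z$ has $\|z-\phi(v)\|_\infty\le1$ for all $v\in Q$.*

*Proof.* For a clique, take $z$ equal to 1 on $Q$ and 2 elsewhere. Conversely, distinct nonadjacent vertices have images at distance 3. ∎

We apply this to the collinearity graph on shares. The input that represents the record $c_i$ is
$$x_i=\big(5q,\ 5i,\ (\phi(y_i,u_{ij}))_{j\ne i},\ 0,0,\dots\big).$$
The *tag* $(q,i)$ can be read from any perturbation of $x_i$ by rounding. We call the coordinates of $\phi(y_i,u_{ij})$ *block $j$*.

**The class.** For a codeword $C$, let $h_C$ equal $y_i$ on $N(x_i)$ for each $i$. Elsewhere let it equal 1 or 2 according to the parity of the sum of the coordinates. The class $\mathcal H$ consists of all $h_C$, over all lengths $q$.

**Claim 3.** *The classifier $h_C$ is robustly correct on $(x,y)$ if and only if $(x,y)=(x_i,y_i)$ for some $i$.*

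*Proof.* Because of the second coordinate, any ball $N(x)$ meets at most one of the balls $N(x_i)$. In particular these balls are disjoint, and $h_C$ is constantly $y_i$ on $N(x_i)$.

Now let $x$ differ from every $x_i$. Choose $i$ so that $N(x)$ meets no $N(x_j)$ with $j\ne i$. In a coordinate where $x$ and $x_i$ differ, move $x$ one step away from $x_i$ to get $z$. Add 1 to another coordinate of $z$ to get $z'$. Both points lie in $N(x)\setminus N(x_i)$ and they have opposite parities. So $h_C$ is not constant on $N(x)$. ∎

The robustly realizable distributions are therefore exactly those supported on the examples of one codeword.

### C.2 The inductive lower bound

**Lemma 1 (Part (1)).** *For any loss, put $\chi=\min_{a\in\mathcal A}\frac1K\sum_y\ell(a,y)$. Let $C$ be a uniformly random codeword of length $q$, and let $P_C$ be uniform on its examples. Every inductive learner satisfies*
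$$\mathbb E_C\,R_n(\mathcal T,P_C)\ge(1-n/q)\,\chi.$$

*Proof.* The training positions and the test position $i$ are independent of $C$. With probability at least $1-n/q$, position $i$ is not a training position. Condition on such positions, on the learner's coins, and on all records outside $i$. The learned model $F$ is now fixed, and $C$ is uniform over the $K$ relabelings at $i$.

In each block, the $K$ possible test inputs carry the shares of one line. By Claim 2 they have a common perturbation $z$. The conditional robust loss is thus at least $\frac1K\sum_y\ell(F(z),y)\ge\chi$. ∎

For the top-$k$ loss, $\chi=1-k/K$. Taking $q\ge n/\delta$ proves part (1).

### C.3 The transductive defense

**The decoder.** The main step works on an unknown codeword. It is given a set $J$ of positions and, for all distinct $i,j\in J$, a line $\Lambda_{ij}$ that contains the share of $c_i$ toward $j$.

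1. For each pair $\{i,j\}\subseteq J$, use Claim 4 below to compute guesses $g_{ij},g_{ji}\in[K]$ such that $y_i=g_{ij}$ or $y_j=g_{ji}$.
2. Compute $\Omega=\{\omega\in[K]^J:\ \omega_i=g_{ij}\text{ or }\omega_j=g_{ji}\text{ for all distinct }i,j\in J\}$.
3. At each $i\in J$, list the two labels $b$ for which $\Omega_{i,b}=\{\omega\in\Omega:\omega_i=b\}$ is largest. Break ties in any fixed way.

The true labeling lies in $\Omega$. By Claim 5 below,
$$\text{the decoder misses at most }\log_2\big(1+(K-1)|J|\big)\text{ labels.}\tag{3}$$
The bound on $|\Omega|$ in Claim 5 also holds for every subset of $J$. So $\Omega$ can be built one position at a time, in polynomial time.

**The defense.** A test point whose position occurs in $D$ receives a list containing the label seen there. Let $J$ be the set of remaining test positions, and keep one perturbed input $z_i$ for each $i\in J$.

For $j\in J\setminus\{i\}$, consider the shares whose images are within distance 1 of block $j$ of $z_i$. They include the true share. They form a clique by Claim 2, so they lie on a line by Claim 1. Take such a line as $\Lambda_{ij}$. Run the decoder, and give its list for $i$ to all test points at position $i$.

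**Lemma 2 (Part (2)).** *For $n=m$, this defense has top-2 risk at most $\log_2(Km)\log_2(8m)/m$ on every distribution supported on the examples of a codeword.*

*Proof.* Let $\mu$ be the largest multiplicity in the test batch of a position absent from $D$, or 0 if there is none. By (3), every attack causes at most $\mu\log_2(Km)$ errors.

The training and test sets form a uniformly random split of $2m$ examples into halves. A position that occurs $r$ times in total falls entirely in the test half with probability at most $2^{-r}$. At most $2m$ positions occur, so $\Pr[\mu\ge r]\le2m\,2^{-r}$. Therefore
$$\mathbb E\mu\le\sum_{r\ge1}\min(1,2m\,2^{-r})\le\log_2(2m)+2=\log_2(8m).\qquad∎$$

**Lemma 3 (Part (3)).** *Some defense has top-2 risk at most $\mathrm{OPT}(P)+Km^{-1/3}+4mn^{-1/4}$ for every $P$.*

*Proof.* Call a test input *decodable* if it is a perturbation of an input that represents a record. A decodable input has a unique tag, and we choose its lines as above. For two decodable inputs with the same length and different positions, compute guesses by Claim 4.

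Call a partial labeling of the batch *admissible* if two conditions hold. Its domain consists of decodable inputs with a common length and distinct positions. On each pair in its domain, it agrees with at least one of the two guesses. Claim 6 below gives random lists that miss at most $Km^{2/3}$ labels of any admissible labeling, in expectation.

Let $f(\tau,y)$ be the probability that a clean example has label $y$ and that its input represents a record with tag $\tau$. Let $\hat f$ be the empirical version of $f$ on $D$, and put $\xi=\sup|\hat f-f|$. Summing the variances gives $\mathbb E\xi^2\le1/n$, so $\mathbb E\xi\le n^{-1/2}$.

Put $\beta=n^{-1/4}$, and call $\tau$ *heavy* if $\max_y\hat f(\tau,y)\ge\beta$. At most $1/\beta$ tags are heavy. A decodable input with a heavy tag receives a list containing a maximizing label. All other inputs receive the lists of Claim 6.

Fix a codeword $C$, and call its examples *inliers*. By Claim 3, their total probability is one minus the robust 0-1 loss of $h_C$. Condition on $D$.

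- For each heavy tag $\tau$, examples of total probability at least $\max_yf(\tau,y)-2\xi$ are answered correctly under every attack. This is at least the probability of the inlier with that tag, if there is one, minus $2\xi$.
- An inlier whose tag is not heavy has probability at most $\beta+\xi$. So the expected fraction of the batch that repeats an earlier such inlier is at most $m(\beta+\xi)$.
- Under every attack, the first occurrences of inliers, with their true labels, form an admissible labeling.

The risk therefore exceeds the robust loss of $h_C$ by at most
$$\mathbb E\big[2\xi/\beta+m(\beta+\xi)\big]+Km^{-1/3}\le4mn^{-1/4}+Km^{-1/3}.$$
Take the infimum over $C$. ∎

**Tools.** We now prove the three claims used above.

**Claim 4.** *From any two lines $\Lambda,\Lambda'$ one can compute labels $g,g'$ with the following property. If $(y,u)\in\Lambda$, $(y',u')\in\Lambda'$ and $u+u'^\top=e_ye_{y'}^\top$, then $y=g$ or $y'=g'$.*

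*Proof.* Write $\Lambda=\Lambda(b,w)$ and $\Lambda'=\Lambda(a,w')$. Substituting $u=w+e_ye_b^\top$ and $u'^\top=w'^\top+e_ae_{y'}^\top$ gives
$$W:=w+w'^\top+e_ae_b^\top=(e_y+e_a)(e_{y'}+e_b)^\top.$$
The matrix $W$ depends only on the lines. If $W=0$, then $y=a$ or $y'=b$, and we take $(g,g')=(a,b)$. If $W\ne0$, its nonzero rows must be $a$ and $y$, and its nonzero columns must be $b$ and $y'$. So there is at most one solution $(y,y')$. We take it as $(g,g')$, and choose arbitrarily if there is none. ∎

**Claim 5.** *Let $y\in\Omega$. Then $|\Omega|\le1+(K-1)|J|$, and the lists in step 3 miss $y_i$ for at most $\log_2|\Omega|$ positions $i$.*

*Proof.* Consider the $(K-1)|J|$ sets $\Omega_{i,b}$ with $b\ne y_i$. We show that any two are nested or disjoint. Two sets with the same position are disjoint. For $\Omega_{i,b}$ and $\Omega_{j,b'}$ with $i\ne j$, we may assume by symmetry that $y_j=g_{ji}$, since $y\in\Omega$. Then $b'\ne g_{ji}$, so every $\omega\in\Omega_{j,b'}$ has $\omega_i=g_{ij}$. Hence $\Omega_{j,b'}$ is contained in $\Omega_{i,b}$ if $b=g_{ij}$, and is disjoint from it otherwise.

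For $\omega\in\Omega\setminus\{y\}$, the sets that contain $\omega$ thus form a nonempty chain. Let $B$ be the smallest of them. A set of the family contains $\omega$ if and only if it contains $B$, so $B$ determines $\omega$. This proves the bound on $|\Omega|$.

Put $s_i=|\Omega_{i,y_i}|\ge1$. If the list at $i$ misses $y_i$, then at least three labels $b$ have $|\Omega_{i,b}|\ge s_i$. In particular $3s_i\le|\Omega|$.

Let $i$ and $j$ be two missed positions, named so that $y_j=g_{ji}$. At least two of those three labels at $i$ differ from $g_{ij}$. Their sets are disjoint, and both lie in $\Omega_{j,y_j}$. Hence $s_j\ge2s_i$. So the values $s_i$ at the missed positions, once sorted, at least double at each step. If $r\ge1$ positions are missed, then $3\cdot2^{r-1}\le|\Omega|$, which gives $r\le\log_2|\Omega|$. ∎

**Claim 6.** *There is a distribution over assignments of two-label lists to the batch under which every admissible labeling has at most $Km^{2/3}$ missed labels in expectation.*

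*Proof.* The game between list assignments and admissible labelings is finite. By the minimax theorem, it suffices to find good lists against each distribution over admissible labelings $\omega$. At each place $i$, list the two labels $b$ with the largest $\Pr[\omega_i=b]$. Let $p_i$ be the third largest of these probabilities. The expected number of misses is at most $K\sum_ip_i$.

Draw three labelings independently. With probability at least $p_i^3$, they are all defined at $i$ and take three different values there. This cannot happen at two places $i$ and $j$ at once. Otherwise at most one labeling would match the pair's guess at $i$, at most one would match its guess at $j$, and some labeling would match neither. Thus $\sum_ip_i^3\le1$, and Hölder's inequality gives $\sum_ip_i\le m^{2/3}$. ∎

## D Proof of Theorem 3

**The family.** Choose $m_0$ with $\log_2(1+2Km_0)\le\delta m_0/2$. Put $R=\lfloor m/m_0\rfloor$, so that $m_0\le m/R\le2m_0$. Put $q=1+\lfloor(d-2)/\kappa\rfloor$, and choose $d_0\ge4$ large enough that $q\ge2m_0/\delta$.

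Take any $R$ codewords of length $q$. Represent their records in $\mathbb Z^d$ as before, except that the first coordinate is $5r$ for the $r$-th codeword. The family consists of the uniform distributions on the resulting $Rq$ examples.

**Part (1).** Draw the codewords independently and uniformly. The proof of Lemma 1 gives average risk at least $(1-n/(Rq))(1-2/K)$. Since $Rq\ge md/(4m_0\kappa)$, we may take $c=\delta/(4m_0\kappa)$.

**Part (2).** Run the decoder separately on each codeword, using the first occurrence of each position. Count all later occurrences as errors. Their expected number is at most
$$\frac{m^2}{2Rq}\le\frac{m\,m_0}{q}\le\frac{\delta m}2.$$
Suppose $m_r$ test points come from codeword $r$. By (3) and concavity, the number of other errors is at most
$$\sum_r\log_2(1+Km_r)\le R\log_2(1+Km/R)\le\frac m{m_0}\log_2(1+2Km_0)\le\frac{\delta m}2.$$

**Other norms.** Let $K=3$ and $1\le p<\infty$. Replace the image $\phi(\sigma)$ of a share $\sigma$ by the indicator vector $\psi(\sigma)\in\{0,1\}^\kappa$ of the three lines through $\sigma$. Let
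$$\gamma=\min_{\theta\in\mathbb R}\big(|1-\theta|^p+2|\theta|^p\big)>0,$$
and let $\theta^*$ attain the minimum. Use the radius $\epsilon=(2\gamma(q-1))^{1/p}$, and space the tag coordinates by $3\epsilon$ instead of 5.

For a line $\Lambda$, consider the vector that equals 1 at $\Lambda$, $\theta^*$ at the six other lines meeting $\Lambda$, and 0 elsewhere. Its distance to $\psi(\sigma)$ has $p$-th power $2\gamma$ for each $\sigma\in\Lambda$. So the three relabelings at a position still have a common perturbation, and part (1) follows as before.

For part (2), take three shares $\sigma_1,\sigma_2,\sigma_3$ with distinct labels, and any vector $v\in\mathbb R^\kappa$. Each line that contains exactly one or two of the shares contributes at least $\gamma$ to $\sum_y\|v-\psi(\sigma_y)\|_p^p$. If the three shares form a line, there are six such lines. Otherwise at most two pairs are collinear by Claim 1, so there are at least seven. Hence
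$$\sum_y\|v-\psi(\sigma_y)\|_p^p\ge6\gamma,\quad\text{with equality only if the three shares form a line.}\tag{4}$$

Given a perturbed input $z$ at position $i$, with blocks $z[j]$, call a label $y$ *feasible* if
$$\sum_{j\ne i}\min_u\|z[j]-\psi(y,u)\|_p^p\le\epsilon^p.$$
The true label is feasible. If at most two labels are feasible, list them and leave this point out of $J$.

Otherwise the three sums total at most $6\gamma(q-1)$. By (4), the three minimizing shares form a line $\Lambda_{ij}$ in every block $j$. Now replace the minimizers for the true label by the true shares. The total is still at most $6\gamma(q-1)$, so in every block the true share forms a line with the other two minimizers. By Claim 1, that line is $\Lambda_{ij}$. The decoder therefore has valid input, and the bounds above apply. ∎

## E Proof of Theorem 4

**Part (1).** Say that two examples $(x,y)$ and $(x',y')$ *conflict* if $N(x)\cap N(x')\ne\emptyset$ and $\{y,y'\}$ is not compatible. In that case every distribution $\alpha$ over predictions has $\ell(\alpha,y)+\ell(\alpha,y')\ge\lambda$.

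Fix $D$. For each labeled batch $V$ define
$$\Phi(V)=\frac1\lambda\sup_{U\in N(V)}\sum_i\ell(\Gamma_i(D,U),y_i).$$
Call $V'$ an *$i$-variant* of $V$ if the two batches agree after place $i$, and agree or conflict at each place up to $i$. Let $\mathrm{dist}(V,V')$ be the number of places where they differ. Evaluating $\Gamma$ on a batch in $N(V)\cap N(V')$ shows that
$$\Phi(V)+\Phi(V')\ge\mathrm{dist}(V,V').\tag{5}$$

We now divide the loss of a batch among its places. Put
$$\Psi_i(V)=\sup\{\mathrm{dist}(V,V')-\Phi(V'):V'\text{ is an }i\text{-variant of }V\},\qquad\pi_i=\Psi_i-\Psi_{i-1}\ge0.$$
We have $\Psi_0=-\Phi$, and $\Psi_m\le\Phi$ by (5). Hence $\sum_i\pi_i(V)\le2\Phi(V)$.

Suppose $V$ and $W$ differ only at place $i$, where they conflict. Every $(i-1)$-variant of $W$ is an $i$-variant of $V$, and its distance from $V$ is one more than its distance from $W$. So $\Psi_i(V)\ge1+\Psi_{i-1}(W)$. Adding the symmetric inequality gives
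$$\pi_i(V)+\pi_i(W)\ge2.\tag{6}$$

The inductive learner uses $n$ examples as $D$. It picks $i\in[m]$ uniformly and puts its other $m-1$ examples in the remaining places. Call an example *safe* if putting it at place $i$ gives $\pi_i<1$. By (6), no two safe examples conflict.

For each $z$, the labels of the safe examples $(x,y)$ with $z\in N(x)$ are therefore pairwise compatible. By the Helly property, some prediction has zero loss on all of them. The learner makes that prediction at $z$. Safe examples then have zero robust loss, and Markov's inequality gives
$$R_{n+m-1}(\mathcal T,P)\le\Pr[\pi_i(V)\ge1]\le\frac2m\,\mathbb E\,\Phi(V)=\frac2\lambda R_{n,m}(\Gamma,P).$$

**Part (2).** Let $Y_0$ be a set of labels that is pairwise compatible but not compatible. Then $|Y_0|\ge3$. Build the class of Theorem 2 on the labels $Y_0$, and take the family of its robustly realizable distributions.

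Replace each list in Lemma 2 by a prediction with zero loss on both of its labels. The risk tends to zero uniformly, so the family is transductively learnable.

Every prediction has loss at least $\lambda$ on some label in $Y_0$, so $\chi\ge\lambda/|Y_0|$ in Lemma 1. Letting $q\to\infty$, the worst-case inductive risk is at least $\lambda/|Y_0|$ for every $n$. ∎

## F Proof of Theorem 5

**The family.** Identify $[K]$ with $\mathbb Z_K$, and take an integer $s\ge\max(n+t+1,\ nt/\delta,\ m/\delta)$. Use codewords whose positions are the $t$-element subsets $I$ of $[s]$. For each index $i\in[s]$, a codeword gives the tuple $v_i=(c_I)_{I\ni i}$, with label $\sum_{I\ni i}y_I$.

Define a graph $G_i$ on all tuples of records indexed by the sets $I\ni i$. Two tuples are adjacent if they differ in exactly one entry, and the two records in that entry have collinear shares toward every other position. The input for index $i$ is $(5i,\phi(v_i))$, where $\phi$ is the embedding of $G_i$ from Claim 2. Each codeword gives one member of the family, the uniform distribution on its $s$ examples.

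**Part (1).** Draw the codeword uniformly. With probability at least $1-nt/s\ge1-\delta$, no test index is a training index. Condition on such indices, and choose a $t$-set $I$ that contains all test indices and no training index.

Condition also on all records other than $c_I$. This fixes $D$, and the codeword is uniform over the $K$ relabelings at $I$. For each test index $i$, these relabelings give a clique in $G_i$ on which each label occurs once. By Claim 2, one perturbed batch is valid for all $K$ codewords. On that batch, every place has average top-2 loss at least $1-2/K$. The average risk is thus at least $(1-\delta)(1-2/K)$.

**Part (2).** Keep the first occurrence of each test index, and count later occurrences as errors. This costs at most $m/(2s)\le\delta/2$ in expectation.

For a retained input with index $i$, the tuples whose images lie within distance 1 form a clique of $G_i$ that contains $v_i$. If the clique is a single tuple, the label is known. Otherwise its tuples all differ in the same entry $I(i)$, since two neighbors of a tuple that change different entries are not adjacent. All other entries of $v_i$ are then known. By Claim 1, we also know a line containing the share of $c_{I(i)}$ toward each other position.

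Let $J$ consist of the sets $I(i)$ that occur, and take the lines for each from one test point. Run the decoder. Shift its list for $y_{I(i)}$ by the sum of the known labels in $v_i$ to get a list for index $i$.

By (3), at most $\log_2(Km)$ sets receive a wrong list. Each of them equals $I(i)$ for at most $t$ indices, because $i\in I(i)$. The risk is therefore at most $t\log_2(Km)/m+\delta/2\le\delta$. ∎
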